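# Predefined-time Stabilization for Triangular Stochastic Systems with Control-dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct continuous state feedback laws that bring a high-order triangular Itô system to the origin with expected settling time at most any given $\alpha>0$, uniformly in the initial state. The diffusion of each equation may depend on the next state, and that of the last equation on the input, with no limit on the intensity. We assume weighted vanishing orders at the origin, and that each equation is actuated through its drift or through its noise. These assumptions contain those of Zhang and Xu, and they cover plants that have no $\mathcal C^2$ Lyapunov function under any feedback. The pattern of dependence is maximal: with two independent Wiener processes, one arbitrarily small linear noise term outside it can make the origin unreachable. Switching among the feedback laws gives settling before time $\alpha$ with probability one.

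## 1 Introduction

Many control tasks must be completed within a given time. Finite-time stability [2] requires the state to reach the equilibrium, and fixed-time stability [3] bounds the time needed independently of the initial state. In predefined-time stabilization [4], the designer chooses that bound.

For Itô systems the settling time is random. Lyapunov criteria that bound its expectation were given in [5,6], and fixed-time estimates were developed in [8,9]. Finite-time controllers for high-order strict-feedback systems appear in [7]. Li and Krstic [10] obtained prescribed-time mean-square stabilization with time-varying gains. The work closest to ours is that of Zhang and Xu [1]. They proved a predefined-time criterion for $\mathcal C^2$ Lyapunov functions and used it to stabilize
$$dx_i=\big(h_i\lceil x_{i+1}\rfloor^{q_i}+f_i(\bar x_i)\big)dt+g_i(\bar x_i)\,dw,\qquad x_{n+1}=u,$$
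under weighted growth conditions, with $q_i>1$ and $h_i>0$.

In the designs of [1,7,10], the noise in equation $i$ is bounded in terms of $x_1,\dots,x_i$. This excludes, for instance, white-noise fluctuations of the control coefficient $h_i$. The usual Lyapunov functions are convex in the newest variable. If the noise grows with the control, their Itô term is positive and quadratic in the gain, while the useful drift term is only linear in it.

Several works address related difficulties. Universal formulas such as [12] allow control-dependent noise but start from a given control Lyapunov function. Li and Krstic [11] treat multiplicative measurement noise that is either small and linearly vanishing, or vanishing faster than linearly. Moldenhauer et al. [13] add an integrator to a subsystem whose diffusion depends on the virtual control. They assume that the subsystem has a Lyapunov function that is $\mathcal C^2$ at the origin, keep the true input out of the diffusion, and obtain asymptotic stability. For linear systems, the controllability notions classified in [14] all require an input direction that adds no noise.

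The contributions of this paper are as follows.

1. Theorem 2.1 extends the criterion of [1] to Lyapunov functions that are not differentiable at the origin. Example 2.1 shows that the extension is needed.
2. Theorem 3.1, the main result, extends the design theorem of [1] to diffusions that depend on $x_{i+1}$, including the input, with arbitrary intensity. Under the vanishing orders of Assumption 3.1 and the actuation condition of Assumption 3.2, it also allows all $q_i>0$ and non-affine drifts. When the noise provides the actuation, the control directions may be unknown. To our knowledge, no earlier finite-time design covers this class.
3. Theorem 3.2 shows that, with two independent Wiener processes, the class cannot be enlarged by letting the noise of equation $i$ depend linearly on any $x_j$ with $j\ge i+2$.

Our Lyapunov function is strictly concave in the newest variable outside a layer around the virtual control. There the additional noise helps convergence. In the core of the layer the next control is switched off, and the convex part is made too small to matter. Low-degree Lyapunov functions and the stabilizing effect of noise go back to Khasminskii [15]. The weighted recursion comes from [18,19], and a state-dependent scaling of the added term is also used in [13].

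Section 2 gives the criterion and Section 3 the design. Section 4 contains examples, Section 5 concludes, and the Appendix proves four technical propositions.

*Notation.* We write $\bar x_i=(x_1,\dots,x_i)$ and $\lceil a\rfloor^q=\operatorname{sign}(a)|a|^q$. The symbols $\mathcal E$, $\mathcal P$ and $I$ denote expectation, probability and an indicator. The constant $C$ may change from line to line. Throughout, $\chi:\mathbb R\to[0,1]$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

## 2 A criterion for stochastic predefined-time stabilization

Consider
$$dx=f(x,u)\,dt+g(x,u)\,dw,\qquad x(0)=x_0\in\mathbb R^n,\tag{1}$$
where $w$ is an $m$-dimensional standard Wiener process, and $f,g$ are continuous and vanish at $(0,0)$. The generator is $\mathcal LV=V_xf+\frac12\operatorname{tr}(g^\top V_{xx}g)$. A *feedback* is a continuous function $u^*(x)$ with $u^*(0)=0$. Solutions are weak solutions.

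**Lemma 2.1** ([16, Section IV.2]). *An Itô equation with continuous coefficients has, for every initial law, a weak solution up to an explosion time.*

**Definition 2.1** (cf. [6]). The closed loop is *stochastically finite-time stable* if the following hold.

- Every solution is global, its settling time $T=\inf\{t\ge0:x(t)=0\}$ is finite, and $x(t)=0$ for $t\ge T$, almost surely.
- For each $\varepsilon>0$, $\mathcal P(\sup_t|x(t)|\ge\varepsilon)\to0$ as $x_0\to0$, uniformly over solutions.

**Definition 2.2** (cf. [1]). System (1) is *stochastically predefined-time stabilizable* if, for each $\alpha>0$, some feedback makes it stochastically finite-time stable with $\mathcal ET\le\alpha$ for all $x_0$ and all solutions.

**Remark 2.1.** In [1], forward uniqueness is part of the definition of an admissible control. As in [6], we instead prove our statements for every solution, and do not claim uniqueness for merely continuous plants. If the closed-loop coefficients are locally Lipschitz off the origin, pathwise uniqueness follows, because every solution stays at $0$ after time $T$.

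**Theorem 2.1.** *Let $\alpha>0$, and let $\beta\in\mathcal C^1(0,\infty)$ be positive and nondecreasing with $\int_0^\infty ds/\beta(s)\le1$. Let $V$ be continuous, positive definite, radially unbounded, and $\mathcal C^2$ on $\mathbb R^n\setminus\{0\}$. Suppose that under a feedback $u^*$,*
$$\mathcal LV\le-\beta(V)/\alpha\quad(x\ne0),\tag{2}$$
$$\limsup_{x\to0}\,|V_xg|^2/V<\infty.\tag{3}$$
*Then the closed loop is stochastically finite-time stable, and every solution satisfies*
$$\mathcal ET^k\le k!\,\alpha^k\quad(k=1,2,\dots),\qquad \mathcal P(T>t)\le e^{1-t/\alpha}\quad(t\ge0).\tag{4}$$

**Proof.** Put $\Phi_\varepsilon(s)=\int_0^s\chi(t/\varepsilon)\,dt$. The function $\Phi_\varepsilon(V)$ is $\mathcal C^2$ on $\mathbb R^n$ and differs from $V$ by at most $2\varepsilon$. For small $\varepsilon$, conditions (2) and (3) give
$$\mathcal L\Phi_\varepsilon(V)\le\frac{\chi'(V/\varepsilon)}{2\varepsilon}|V_xg|^2\le C\,I_{\{\varepsilon\le V\le2\varepsilon\}},$$
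with $C$ independent of $\varepsilon$. The indicator tends to zero at every point as $\varepsilon\to0$.

Let $\tau_k=\inf\{t:|x(t)|\ge k\}$ for $k>|x_0|$. Itô's formula and bounded convergence show that $V(x(t\wedge\tau_k))$ is a supermartingale. Hence $\mathcal P(\tau_k<\infty)\le V(x_0)/\min_{|x|=k}V\to0$, and there is no explosion. By Fatou's lemma, $V(x(t))$ is a continuous nonnegative supermartingale. It therefore stays at zero after reaching zero, and $\mathcal P(\sup_tV(x(t))\ge\lambda)\le V(x_0)/\lambda$. This proves absorption and stability in probability.

Next let $U=\alpha\int_0^Vds/\beta(s)$. Then $0\le U\le\alpha$, and for $x\neq0$,
$$\mathcal LU=\frac{\alpha\mathcal LV}{\beta(V)}-\frac{\alpha\beta'(V)}{2\beta(V)^2}|V_xg|^2\le-1.$$
Apply Itô's formula from time $t$ until $|x|$ first lies outside $(1/k,k)$, and let $k\to\infty$. This gives
$$e(t):=\mathcal E(T-t)^+\le\mathcal EU(x(t))\le\alpha\,\mathcal P(T>t).$$
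In particular $\mathcal ET\le\alpha$. Since $e'(t)=-\mathcal P(T>t)$ almost everywhere, we get $e(t)\le\alpha\exp(-t/\alpha)$. The remaining bounds follow from $\mathcal ET^k=k(k-1)\int_0^\infty t^{k-2}e(t)\,dt$ for $k\ge2$, and from $\alpha\mathcal P(T>t)\le e(t-\alpha)$ for $t\ge\alpha$. ∎

**Remark 2.2.** A nonnegative $\mathcal C^2$ function with $V(0)=0$ satisfies $|V_x|^2\le CV$ near $0$. Condition (3) is then automatic, so Theorem 2.1 contains [1, Theorem 2.1]. The function $U$ is taken from [1,6], and the truncation is in the spirit of Yamada and Watanabe [17]. Passing from a uniform first moment to (4) is a classical argument, akin to Khasminskii's lemma.

**Example 2.1.** Consider
$$dx=(x+u)\,dt+u\,dw.\tag{5}$$
Take $V=|x|$ and $u^*=-x-\frac\pi\alpha x(1+\ln^2|x|)$. Then (2) holds with $\beta(s)=\pi s(1+\ln^2s)$, and (3) holds because $(u^*)^2/|x|\to0$. Thus (5) is stochastically predefined-time stabilizable.

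However, no feedback admits a positive definite $V\in\mathcal C^2(\mathbb R)$ with $\mathcal LV\le0$. Indeed, for $x>0$ and every $u$,
$$\mathcal Lx^{7/4}=\tfrac74x^{-1/4}\big(x^2+xu+\tfrac38u^2\big)>0.$$
Since $V=O(x^2)$, the function $V-V(1)x^{7/4}$ has a negative interior minimum on $[0,1]$. At that point $\mathcal LV\ge V(1)\mathcal Lx^{7/4}>0$. So the criteria of [1,5,6] cannot certify any controller for (5).

Moreover $\mathcal Lx^2\ge x^2$ for every $u$. Every input with finite expected energy on bounded intervals therefore gives $\mathcal Ex(t)^2\ge e^tx_0^2$.

## 3 Controller design with control-dependent noise

We now consider
$$dx_i=F_i(x,u)\,dt+G_i(x,u)\,dw,\qquad i=1,\dots,n,\quad x_{n+1}:=u\in\mathbb R.\tag{6}$$
The scalars $F_i$ and the row vectors $G_i$ are continuous and need not be known. Fix $q_1,\dots,q_n>0$, and let
$$-\frac1{1+\sum_{s=1}^{n-1}q_1\cdots q_s}<\kappa\le0,\qquad r_1=1,\quad r_{i+1}=\frac{r_i+\kappa}{q_i},\quad p_i=\frac{r_i+\kappa/2}{r_{i+1}}.\tag{7}$$
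The lower bound on $\kappa$ says exactly that $r_2,\dots,r_{n+1}$ are positive. With $N=3\max_jr_j$, define the weighted norms
$$\rho_i=\Big(\sum_{j\le i}|x_j|^{N/r_j}\Big)^{1/N},\qquad i=1,\dots,n+1.$$

**Assumption 3.1.** There are known continuous functions $\varphi_i\ge0$ such that
$$|F_i|\le\varphi_i(\bar x_{i+1})\rho_{i+1}^{\,r_i+\kappa},\qquad |G_i|\le\varphi_i(\bar x_{i+1})\rho_{i+1}^{\,r_i+\kappa/2}.\tag{8}$$

**Assumption 3.2.** There are a known $h>0$ and known continuous functions $\phi_i=\phi_i(\bar x_i)\ge0$ such that, for each $i$, one of the following holds for all $(x,u)$.

(i) *Actuation through the drift:*
$$\operatorname{sign}(x_{i+1})F_i\ge h|x_{i+1}|^{q_i}-\phi_i\rho_i^{r_i+\kappa}.$$

(ii) *Actuation through the noise:*
$$|G_i|^2\ge h|x_{i+1}|^{2p_i}-\phi_i\rho_i^{2r_i+\kappa},\qquad \operatorname{sign}(x_{i+1})F_i\ge-\phi_i\big(|x_{i+1}|^{q_i}+\rho_i^{r_i+\kappa}\big).$$

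**Remark 3.1.** In [1], $\kappa<0$, $q_i>1$, and $h_i$ lies between known positive constants. The functions $|f_i|$ and $|g_i|$ are bounded by continuous functions of $\bar x_i$ times $\sum_{j\le i}|x_j|^{(r_i+\kappa)/r_j}$ and $\sum_{j\le i}|x_j|^{(r_i+\kappa/2)/r_j}$, respectively. Since $|x_j|\le\rho_i^{r_j}$ for $j\le i$, every system of [1, Theorem 3.1] satisfies Assumptions 3.1 and 3.2(i).

Condition (8) also admits a noise term of order $|x_{i+1}|^{p_i}$, with any coefficient and any growth at infinity. For $\kappa<0$ we have $p_i>q_i$. For $\kappa=0$ we have $p_i=q_i$, which covers white noise in $h_i$.

Our estimates hold up to logarithmic factors. Put $\ell(t)=1+\ln(1+1/t)$ for $t>0$. This function is decreasing, and
$$\ell>1,\qquad \ell(st)\le\ell(s)\ell(t),\qquad |t\ell'(t)|\le1,\qquad |t^2\ell''(t)|\le1.\tag{9}$$
For each $\nu>0$, the ratio $\ell(t^\nu)/\ell(t)$ lies between two positive constants. For $E\subset\mathbb R^i\setminus\{0\}$ and $\nu\in\mathbb R$, we use the following notation.

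- $A\preceq\rho_i^\nu$ on $E$ means that, for some $k\ge0$, the function $|A|\rho_i^{-\nu}\ell(\rho_i)^{-k}$ is bounded on each bounded subset of $E$. If $A$ depends on further variables, the bound is uniform over their stated range.
- $A\approx\rho_i^\nu$ means that $A>0$, $A\preceq\rho_i^\nu$ and $1/A\preceq\rho_i^{-\nu}$.
- $\mathcal S_i^\nu$ is the set of $A\in\mathcal C^2(\mathbb R^i\setminus\{0\})$ with $\partial^\gamma A\preceq\rho_i^{\nu-[\gamma]}$. Here $[\gamma]=\sum_j\gamma_jr_j$, and $\gamma$ always ranges over multi-indices of order at most two.

Exponents add under multiplication. By homogeneity, $\rho_i\in\mathcal S_i^1$. If $\nu>0$, we extend members of $\mathcal S_i^\nu$ continuously by $0$ at the origin.

**Lemma 3.1.** *If $A\preceq\rho_i^\nu$ on $E$, then some positive $\Lambda\in\mathcal S_i^\nu$ satisfies $\Lambda\ge|A|$ on $E$.*

**Proof.** Take $\Lambda=H(\rho_i)\rho_i^\nu\ell(\rho_i)^k$, where $H$ is smooth, positive and sufficiently large on $[0,\infty)$. The derivative bounds follow from (9). ∎

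**Theorem 3.1.** *Let (6) satisfy Assumptions 3.1 and 3.2, with parameters as in (7). For every $\alpha>0$ there is a continuous feedback, of class $\mathcal C^2$ off the origin, that makes (6) stochastically finite-time stable and gives (4) for every initial state and every solution. In particular, (6) is stochastically predefined-time stabilizable. The feedback depends only on $\alpha$ and on the data $q_i,\kappa,h,\phi_i,\varphi_i$.*

**Proof.** Since $r_i+\kappa>0$ for $i\le n$, we can choose $d$, and then define $b$ and $\beta$, by
$$-\kappa<d<\min_{i\le n}r_i,\qquad b=1+\kappa/d\in(0,1],\qquad \beta(s)=s^b+s(1+\ln^2s).\tag{10}$$
Then $\beta'=bs^{b-1}+(1+\ln s)^2>0$ and $\int_0^\infty ds/\beta\le\pi$. Also $\beta(2s)\le4\beta(s)$, because $2\ln^22<1$.

Treating $u$ as a free variable in $\mathcal L$, we prove the following statement by induction on $i\le n$.

$(H_i)$ For every $c\ge1$ there are a radially unbounded $V_i\in\mathcal S_i^d$ with $V_i\approx\rho_i^d$, and a virtual control $x_{i+1}^*\in\mathcal S_i^{r_{i+1}}$, such that
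$$\mathcal LV_i\le-c\beta(V_i)\quad\text{whenever }\bar x_i\ne0\text{ and }|x_{i+1}-x_{i+1}^*|\le2\rho_i^{r_{i+1}}.\tag{11}$$

At stage $i$, here and in the Appendix, we abbreviate
$$z=\bar x_{i-1},\quad y=x_i,\quad v=x_{i+1},\quad \rho=\rho_{i-1},\quad R=\rho_i,\quad r=r_i,\quad r_+=r_{i+1}.$$

**Step 1.** Take $V_1=|x_1|^d$. Since $0<d<1$, the function $W=V_1$ satisfies
$$\sigma W_y\approx R^{d-r},\qquad -W_{yy}\approx R^{d-2r}\qquad\text{on }D,\tag{12}$$
with $D=\mathbb R\setminus\{0\}$ and $\sigma=\operatorname{sign}y$. Proposition 6.2 supplies a gain $\Lambda$, and $(H_1)$ holds with $x_2^*=-\sigma\Lambda$.

**Step 2 (inductive assumption).** Let $2\le i\le n$ and $c\ge1$. Take $V=V_{i-1}$ and $a=x_i^*$ from $(H_{i-1})$, applied with the constant $5c$. Put $\delta=\rho^r$, and define two subsets of $\mathbb R^i\setminus\{0\}$:
$$Z=\{|y-a|\le2\delta\},\qquad D=\{|y-a|\ge\delta\}.$$
On $D$, let $\sigma=\operatorname{sign}(y-a)\in\{\pm1\}$. On $Z$ we have $z\ne0$ and $\mathcal LV\le-5c\beta(V)$.

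**Step 3.** Propositions 6.3 and 6.4 give a radially unbounded $W\in\mathcal S_i^d$ with $W\approx R^d$ that satisfies (12). On $Z$ it satisfies $W\le2V$. It also satisfies $\mathcal LW\le\mathcal LV+V^b$ on $Z$ whenever
$$|v|\le2R^{r_+},\qquad\text{or}\qquad (z,y)\in D\ \text{ and }\ \sigma v\le2R^{r_+}.\tag{13}$$
Hence, on $Z$ and under (13),
$$\mathcal LW\le-4c\beta(V)\le-c\beta(2V)\le-c\beta(W).\tag{14}$$

Let $\Lambda$ be the gain that Proposition 6.2 assigns to $W$, $D$ and $c$. For $z\ne0$ put $\xi=(y-a)/\delta$ and $\Theta=\operatorname{sign}(\xi)\chi(|\xi|)$. For $z=0$ put $\Theta=\operatorname{sign}y$. Define
$$V_i=W,\qquad x_{i+1}^*=-\Theta\Lambda.$$
Off $Z$, the function $\Theta=\sigma$ is locally constant. On $Z$, estimate (18) of the Appendix bounds its derivatives. Thus $\Theta\in\mathcal S_i^0$ and $x_{i+1}^*\in\mathcal S_i^{r_+}$.

Suppose $|v-x_{i+1}^*|\le2R^{r_+}$. There are three cases.

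- On $Z\setminus D$ we have $\Theta=0$. The first alternative in (13) holds, so (14) applies.
- On $Z\cap D$ we have $\sigma x_{i+1}^*\le0$. The second alternative holds, so (14) applies again.
- Off $Z$ we have $x_{i+1}^*=-\sigma\Lambda$, and Proposition 6.2 gives $\mathcal LW\le-c\beta(W)$.

This proves $(H_i)$.

**Step 4.** Apply $(H_n)$ with $c=\max\{1,\pi/\alpha\}$, and set $u^*=x_{n+1}^*$. This feedback is continuous at $0$ because $r_{n+1}>0$. Condition (2) holds for $V_n$ with the rate function $\pi\beta$.

In closed loop $\rho_{n+1}\preceq\rho_n$, so $G_j\preceq\rho_n^{r_j+\kappa/2}$ for every $j$. Therefore
$$\Big|\sum_j\frac{\partial V_n}{\partial x_j}G_j\Big|^2\Big/V_n\preceq\rho_n^{d+\kappa}.$$
Since $d+\kappa>0$, condition (3) holds, and Theorem 2.1 applies. All choices use the plant only through the inequalities of Assumptions 3.1 and 3.2, so one feedback serves all plants with the same data. ∎

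For locally Lipschitz nonlinearities, the growth conditions hold automatically.

**Corollary 3.1.** *Let $q_i\ge1$, let the $h_i$ lie between known positive constants, and let $f_i,g_i$ be locally Lipschitz and vanish at the origin. Then*
$$dx_i=\big(h_i\lceil x_{i+1}\rfloor^{q_i}+f_i(\bar x_i)\big)dt+g_i\big(\bar x_i,\lceil x_{i+1}\rfloor^{q_i}\big)dw,\qquad i=1,\dots,n,$$
*is stochastically predefined-time stabilizable.*

**Proof.** Take $\kappa=0$, so that $r_j\ge r_i$ for $j\le i$. A locally Lipschitz function that vanishes at the origin is bounded by a continuous function times the norm of its argument. Moreover $|x_j|\le\rho_i^{r_j-r_i}\rho_i^{r_i}$ for $j\le i$, and $|x_{i+1}|^{q_i}\le\rho_{i+1}^{r_i}$. Assumptions 3.1 and 3.2(i) follow. ∎

Changing the feedback on shrinking time intervals, an idea used for example in [20], gives an almost sure deadline.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, let $u_k$ be the feedback for the bound $2^{-k-2}\alpha$, and let $t_k=(1-2^{-k})\alpha$ for $k\ge0$. Apply $u_k$ on $[t_k,t_{k+1})$, and $u_0$ from time $\alpha$ on. Then the origin is absorbing and stable in probability. For every solution, almost surely, $T<\alpha$ and the input is bounded.*

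**Proof.** Solutions exist by concatenation. The proof of Theorem 2.1 applies on each interval, conditionally on $\mathcal F_{t_k}$. It gives non-explosion, absorption, and
$$\mathcal E[T\wedge t_{k+1}-t_k\mid\mathcal F_{t_k}]\le2^{-k-2}\alpha=\tfrac12(t_{k+1}-t_k)\quad\text{on }\{T>t_k\}.$$
Hence $\mathcal P(T>t_k)\le2^{-k}$, and $T<\alpha$ almost surely. Before settling, almost every path is bounded and uses finitely many continuous feedback laws, so its input is bounded.

The maximal inequality, applied on successive intervals, shows that $\sup_{t\le t_k}|x(t)|\to0$ in probability as $x_0\to0$. Thus $\limsup_{x_0\to0}\mathcal P(\sup_t|x(t)|\ge\varepsilon)\le2^{-k}$ for every $k$. ∎

We next show that no further variable can be admitted in the diffusion.

**Theorem 3.2.** *Let $i\ge1$, $i+2\le j\le n+1$ and $\varepsilon\ne0$. Let $w_1,w_2$ be independent Wiener processes, and consider*
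$$dx_k=x_{k+1}\,dt+\varepsilon x_j\big(I_{\{k=i\}}dw_1+I_{\{k=j-1\}}dw_2\big),\qquad k=1,\dots,n.\tag{15}$$
*Let $u$ be any progressively measurable input with locally square-integrable paths. If $\bar x_{j-1}(0)\ne0$, then almost surely $x(t)\ne0$ for all $t$. Without the $dw_1$ term, (15) is stochastically predefined-time stabilizable.*

**Proof.** The last claim follows from Corollary 3.1. For the first, fix $t_1>0$. By Girsanov's theorem, $(w_1,\tilde w_2)$ with $\tilde w_2=w_2+t/\varepsilon$ is a Wiener process on $[0,t_1]$ under an equivalent measure $\tilde{\mathcal P}$. Equation $j-1$ becomes $dx_{j-1}=\varepsilon x_j\,d\tilde w_2$.

Put $z=\bar x_{j-1}$. While $z\ne0$, the drift of $\ln|z|$ under $\tilde{\mathcal P}$ is
$$\frac{\sum_{k\le j-2}x_kx_{k+1}}{|z|^2}+\frac{\varepsilon^2x_j^2}{|z|^2}\Big(1-\frac{x_i^2+x_{j-1}^2}{|z|^2}\Big)\ge-1.$$
Take $0<\eta<\min\{1,|z(0)|\}$ and $L>\max\{1,|z(0)|\}$. Let $\tau$ be the minimum of $t_1$ and the exit time of $|z|$ from $(\eta,L)$. The process $\ln|z|+t$, stopped at $\tau$, is a bounded submartingale. Hence
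$$\tilde{\mathcal P}(|z(\tau)|=\eta)\le\frac{\ln L+t_1-\ln|z(0)|}{\ln(1/\eta)}.$$
Let $\eta\to0$ and then $L\to\infty$. The probability that $z$ vanishes by time $t_1$ is zero under $\tilde{\mathcal P}$, and hence under $\mathcal P$. Since $t_1$ is arbitrary, the claim follows. ∎

**Remark 3.2.** Theorem 3.2 concerns which variables may enter the noise. We do not claim that the exponents in (8) are optimal. We also give no second-moment bounds for the state or the input. Example 2.1 shows that mean-square stabilization with finite expected energy is impossible for some systems in our class.

## 4 Examples

**Example 4.1.** Add control-dependent noise to the second example of [1]:
$$\begin{aligned}dx_1&=\big(h_1\lceil x_2\rfloor^{5/3}-\lceil x_1\rfloor^{3/4}\big)dt+\big(|x_1|\sin x_1+c_1x_2^2\big)dw,\\ dx_2&=h_2\lceil u\rfloor^{4/3}dt+c_2u^3\,dw,\end{aligned}$$
with $h_1,h_2\in[1,2]$. For $\kappa=-1/4$ we get $(r_1,r_2,r_3)=(1,9/20,3/20)$, $p_1=35/18<2$ and $p_2=13/6<3$. Assumptions 3.1 and 3.2(i) hold for all real $c_1,c_2$, so Theorem 3.1 applies. The theorem of [1] requires $c_1=c_2=0$.

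**Example 4.2.** Let
$$dx_i=h_ix_{i+1}\,dt+x_{i+1}\,dw_i,\qquad i=1,\dots,n,$$
where only a bound $|h_i|\le\bar h$ is known. Assumptions 3.1 and 3.2(ii) hold with $\kappa=0$, $q_i=p_i=h=1$ and $\phi_i=\bar h$. One continuous static feedback therefore gives $\mathcal ET\le\alpha$ for all such $h_i$, whether positive, negative or zero.

For $n=1$ an explicit choice is
$$V=|x|^{1/2},\qquad u^*=kx,\qquad k=4\bar h+\sqrt{8\pi(1+\ln^2V)/\alpha}.$$
Indeed, $\mathcal LV\le-\frac18k(k-4\bar h)V\le-\frac\pi\alpha V(1+\ln^2V)$, and $|V_xg|^2/V=k^2V/4\to0$ as $x\to0$.

## 5 Conclusion

Under Assumptions 3.1 and 3.2, a triangular stochastic system can be stabilized in predefined time even when every virtual control, and the input itself, carries noise of arbitrary intensity. The proof uses Lyapunov functions that are nonsmooth at the origin and concave in the newest variable wherever the next control acts. With two independent noises, the admitted pattern of dependence is maximal. The gains of the construction have not been optimized.

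## 6 Appendix

We use the abbreviations of stage $i$, and write $F=F_i$, $G=G_i$, $q=q_i$ and $p=p_i$. By (8), uniformly in $x_{i+1},\dots,x_{n+1}$,
$$F_j\preceq R^{r_j+\kappa},\qquad G_j\preceq R^{r_j+\kappa/2}\qquad(j<i).\tag{16}$$
For a $\mathcal C^2$ function $U(z,y)$, put
$$\mathcal L^zU=\sum_{j<i}U_{x_j}F_j+\frac12\sum_{j,k<i}U_{x_jx_k}G_jG_k^\top,\qquad \Gamma U=\sum_{j<i}U_{x_jy}G_j.$$
Both expressions vanish if $i=1$. We have $\mathcal LU=\mathcal L^zU+U_yF+(\Gamma U)G^\top+\frac12U_{yy}|G|^2$. If $\sigma U_y>0$, $U_{yy}<0$ and $0<\lambda\le|U_{yy}|/(4|U_y|)$, Young's inequality gives
$$\mathcal LU\le\mathcal L^zU+\frac{|\Gamma U|^2}{|U_{yy}|}+|U_y|\big(\sigma F-\lambda|G|^2\big).\tag{17}$$

**Proposition 6.1.** *Let $\lambda\approx R^{-r}$ on a set $E\subset\mathbb R^i\setminus\{0\}$. There is a function $B\ge0$ with $B\preceq R^{r+\kappa}$ on $E$ such that*
$$\sigma F-\lambda|G|^2\le B-h|v|^q$$
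*whenever $(z,y)\in E$, $\sigma=\pm1$ and $\sigma v\le2R^{r_+}$.*

**Proposition 6.2.** *Let $W\in\mathcal S_i^d$ satisfy $W\approx R^d$, and let (12) hold for some set $D$ and some $\sigma:D\to\{\pm1\}$. For each $c\ge1$ there is a positive $\Lambda\in\mathcal S_i^{r_+}$ such that $\mathcal LW\le-c\beta(W)$ whenever $(z,y)\in D$ and $|v+\sigma\Lambda|\le2R^{r_+}$.*

For the other two propositions, let $i\ge2$, and let $V,a,\delta,\xi,Z,D,\sigma$ be as in Steps 2 and 3. Fix a smooth function $\psi$ with $\psi(t)=|t|$ for $|t|\ge1$ and $\frac12\le\psi\le1$ on $[-1,1]$. For $z\ne0$ put $s=\delta\psi(\xi)$. Then $s\ge\delta/2$. Also $s\le2\delta$ on $Z$, and $s=|y-a|$ on $D$.

Call a subset of $\{z\ne0\}$ *regular* if, for some $k$, we have $R\le C\rho\,\ell(\rho)^k$ on each of its bounded parts. On such a part $R^2/C\le\rho\le R$, so $\ell(\rho)$ and $\ell(R)$ are comparable. Thus $\rho\approx R$ on a regular set, and estimates in $\rho$ become estimates in $R$. The set $Z$ is regular, because $|y|\le|a|+2\delta\preceq\rho^r$ there. Since $a,\delta\in\mathcal S_{i-1}^r$ and $\psi',\psi''$ are bounded, on every regular set
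$$\partial^\gamma\xi\preceq R^{-[\gamma]},\qquad s\approx R^r,\qquad \partial^\gamma s\preceq R^{r-[\gamma]}.\tag{18}$$

Let $\theta=d/r\in(0,1)$ and $\mu=\theta(1-\theta)/2$. For $K\ge0$ define
$$\Psi(t)=t^\theta(A+\ell(t))^{-K}.$$
By (9), as $A\to\infty$ we have $t\Psi'/\Psi\to\theta$ and $t^2\Psi''/\Psi\to-\theta(1-\theta)$, uniformly in $t>0$. Fix $A=A(K)\ge1$ so that
$$\mu\Psi\le t\Psi'\le\Psi,\qquad \mu\Psi\le-t^2\Psi''\le\Psi\qquad(t>0).\tag{19}$$

**Proposition 6.3.** *There are $K\ge0$ and a smooth positive function $\zeta(z)$, equal to a constant $\zeta_0$ for $|z|\le1$, with the following property. The function $Q=\zeta^2\Psi(s)$ satisfies $Q\le V$ on $Z$, and $\mathcal LQ\le V^b$ on $Z$ under (13).*

**Proposition 6.4.** *For this $Q$, there is a radially unbounded $W\in\mathcal S_i^d$ with $W\approx R^d$ that equals $V+Q$ in a neighbourhood of $Z$ and satisfies (12).*

**Proof of Proposition 6.1.** If $|v|\le2R^{r_+}$, then $\rho_{i+1}\le CR$. Since $qr_+=r+\kappa$, (8) gives $|F|+h|v|^q\preceq R^{r+\kappa}$, which suffices.

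Otherwise $\sigma=-\operatorname{sign}v$. Under Assumption 3.2(i), we have $\sigma F+h|v|^q\le\phi_iR^{r+\kappa}$. Under Assumption 3.2(ii),
$$\sigma F-\lambda|G|^2+h|v|^q\le\phi_iR^{r+\kappa}+\lambda\phi_iR^{2r+\kappa}+\big[(\phi_i+h)|v|^q-\lambda h|v|^{2p}\big].$$
Because $2p-q=r/r_+$, the bracket is nonpositive when
$$|v|\ge v_*:=\Big(\frac{\phi_i+h}{\lambda h}\Big)^{r_+/r}.$$
For smaller $|v|$ it is at most $(\phi_i+h)v_*^q$. As $v_*\preceq R^{r_+}$, all these upper bounds are $\preceq R^{r+\kappa}$. Let $B$ be their sum. ∎

**Proof of Proposition 6.2.** On $D$ put $\lambda=|W_{yy}|/(4|W_y|)\approx R^{-r}$, and take $B$ from Proposition 6.1. By (10), (12) and (16), each of $\mathcal L^zW$, $|\Gamma W|^2/|W_{yy}|$ and $\beta(W)$ is $\preceq R^{d+\kappa}$ on $D$. So (17) gives, for $\sigma v\le0$,
$$\mathcal LW+c\beta(W)\le|W_y|\big(B_1-h|v|^q\big),$$
where $0\le B_1(z,y)\preceq R^{r+\kappa}=R^{qr_+}$.

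By Lemma 3.1, choose $\Lambda\ge(B_1/h)^{1/q}+2R^{r_+}$ on $D$. If $|v+\sigma\Lambda|\le2R^{r_+}$, then $\sigma v\le-(B_1/h)^{1/q}$, and the right side above is nonpositive. ∎

**Proof of Proposition 6.3.** For now let $K$ and $\zeta>0$ be arbitrary. Put $P=\Psi(s)$ and $\hat\zeta=\max_{|\gamma|\le2}|\partial^\gamma\zeta|$. By (18), (19) and the product rule, on every regular set
$$\frac{\partial^\gamma Q}{\hat\zeta^2P}\preceq R^{-[\gamma]},\qquad \frac{Q_{x_jy}}{\zeta\hat\zeta P}\preceq R^{-r_j-r}\quad(j<i).\tag{20}$$
Terms in which a derivative falls on $\zeta$ are covered by $1\preceq R^{-r_j}$. The bounds (20) do not depend on $K$ or $\zeta$, because the constants in (19) do not. On $D\cap\{z\ne0\}$,
$$Q_y=\sigma\zeta^2\Psi'(s),\qquad Q_{yy}=\zeta^2\Psi''(s).\tag{21}$$

We claim that on $Z$, under (13),
$$\mathcal LQ\le\hat\zeta^2PM,\qquad 0\le M(z,y)\preceq R^\kappa,\tag{22}$$
with $M$ independent of $K$ and $\zeta$. In the first alternative of (13), the bounds (16) also hold for $j=i$, and (22) follows from (20).

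In the second alternative, (19) and (21) give
$$|Q_y|\le\zeta^2P/s,\qquad |Q_{yy}|\ge\mu\zeta^2P/s^2.$$
Since $s\le2\delta$, we may use (17) and Proposition 6.1 with $\lambda=\mu/(8\delta)$, which is independent of $K$ and $\zeta$. This gives
$$\mathcal LQ\le|\mathcal L^zQ|+\frac{s^2|\Gamma Q|^2}{\mu\zeta^2P}+\frac{\zeta^2PB}{s}.$$
By (16), (18) and (20), each term divided by $\hat\zeta^2P$ is $\preceq R^\kappa$. This proves (22).

Since $bd=d+\kappa$, the function $M_1=MV^{-b}+V^{-1}$ satisfies $M_1\preceq R^{-d}$ on $Z$. Choose $K$ to be the logarithmic exponent in this estimate. On bounded subsets of $Z$ we then have
$$M_1\le C\rho^{-d}\ell(\rho)^K,\qquad P\le\Psi(2\rho^r)\le C\rho^d\ell(\rho)^{-K}.$$
Thus $PM_1$ is bounded on the part of $Z$ lying over any bounded set of values of $z$.

Take a smooth, locally finite partition of unity $\{\pi_k\}_{k\ge0}$ on $\mathbb R^{i-1}$, with compact supports and with $\pi_0=1$ on the unit ball. Let $m_k\ge1$ bound $PM_1$ on the part of $Z$ over the support of $\pi_k$. Define $\zeta=\sum_k\epsilon_k\pi_k$, where
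$$0<\epsilon_k\|\pi_k\|_{\mathcal C^2}\le2^{-k-1}m_k^{-1/2}.$$
Then $\hat\zeta^2PM_1\le1$ on $Z$. This gives $Q\le V$ and, by (22), $\mathcal LQ\le V^b$. ∎

**Proof of Proposition 6.4.** The function $W^0=V+Q$ is singular along $z=0$. Near that axis we replace it by $W^1=\zeta_0^2\Psi(|y|)$, in a way that preserves concavity in $y$.

*Construction.* Choose $k\ge0$ such that, for $0<\rho\le1$,
$$|a|+3\delta\le C\rho^r\ell(\rho)^k,\qquad V\le C\rho^d\ell(\rho)^k.$$
Set
$$J=\frac{k+K}d,\qquad \hat y=\frac{|y|}{1+|y|},\qquad \omega(y)=\hat y^{1/r}\ell(\hat y)^{-J},\qquad\omega(0)=0.$$
For $\eta\in(0,\frac12]$, to be chosen, define two relatively closed subsets of $\mathbb R^i\setminus\{0\}$:
$$E=\{\rho\le2\eta\omega\},\qquad E'=\{\rho\ge\eta\omega\}.$$
Let $X=\chi(\rho/(\eta\omega))$, with $X=1$ where $y=0$, and put
$$W=XW^0+(1-X)W^1.$$
Then $W=W^0$ off $E$, and $W=W^1$ off $E'$. Since $y\ne0$ on $E$ and $z\ne0$ on $E'$, the function $W$ is $\mathcal C^2$ off the origin.

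By (9), the ratios $y\omega'/\omega$ and $y^2\omega''/\omega$ are bounded. Hence $|yX_y|$ and $|y^2X_{yy}|$ are bounded by a constant $C_0$ independent of $\eta$. Fix $\tau\in(0,\frac12]$ with $16C_0\tau\le\mu/10$.

*Choice of $\eta$.* At a point of $E$ with $z\ne0$, write $\rho=t\omega$ with $0<t\le2\eta$. Since $\omega\ge\hat y^{2/r}/C$, (9) gives $\ell(\rho)\le C\ell(t)\ell(\hat y)$. Using $Jr\ge Jd=k+K$, we obtain
$$|a|+3\delta\le Ct^r\ell(t)^k|y|,\qquad V\le Ct^d\ell(t)^k\,\hat y^\theta\ell(\hat y)^{-K}\le Ct^d\ell(t)^k\Psi(|y|).$$
The constants do not depend on $\eta$. We may therefore fix $\eta$ so small that on $E$,
$$|z|<1,\qquad |a|+3\delta\le\tau|y|,\qquad V\le\tau W^1.\tag{23}$$
In particular, on $E$ we have $|y-a|>2\delta$ and $\sigma=\operatorname{sign}y$. So $E\subset D\setminus Z$, and $W=V+Q$ near $Z$.

*Monotonicity and concavity on $E$.* Let $(z,y)\in E$ with $z\ne0$. Then $s=|y-a|$ differs from $|y|$ by at most $\tau|y|$. By (19), $\Psi$ is increasing and $\Psi(t)/t$ is nonincreasing. So $\Psi(t)/\Psi(|y|)\in[\frac12,\frac32]$ whenever $t/|y|\in[\frac12,\frac32]$.

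It follows from (19) that, for both $U=W^0$ and $U=W^1$,
$$\sigma|y|U_y\ge\tfrac\mu5W^1,\qquad -y^2U_{yy}\ge\tfrac\mu5W^1.$$
For $\Delta=W^0-W^1=V+\zeta_0^2\big(\Psi(s)-\Psi(|y|)\big)$, the mean value theorem and (23) give
$$|\Delta|\le4\tau W^1,\qquad |y\Delta_y|\le6\tau W^1.$$
Now
$$\begin{aligned}W_y&=XW^0_y+(1-X)W^1_y+X_y\Delta,\\ W_{yy}&=XW^0_{yy}+(1-X)W^1_{yy}+2X_y\Delta_y+X_{yy}\Delta.\end{aligned}$$
By the choice of $\tau$,
$$\sigma|y|W_y\ge\tfrac\mu{10}W^1,\qquad -y^2W_{yy}\ge\tfrac\mu{10}W^1.\tag{24}$$
These inequalities also hold at $z=0$, where $W=W^1$ locally.

*Size estimates.* On $E$ we have $\rho\le|y|^{1/r}$, so $|y|\approx R^r$. Hence $W^1\approx R^d$ and $\partial^\gamma W^1\preceq R^{d-[\gamma]}$ on $E$.

The set $E'$ is regular. Indeed, where $\rho\ge|y|^{1/r}$ we have $R\le C\rho$. Elsewhere $|y|^{1/r}$ is comparable to $R$, so $\rho\ge\eta\omega\ge R\,\ell(R)^{-J}/C$ on bounded sets, and $\ell(R)\le\ell(\rho)$. By (18) and (20), on $E'$ we get
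$$\Psi(s)\approx R^d,\qquad W^0\approx R^d,\qquad \partial^\gamma W^0\preceq R^{d-[\gamma]}.$$
On $E\cap E'$ both $\rho\approx R$ and $|y|\approx R^r$ hold, so $\partial^\gamma X\preceq R^{-[\gamma]}$ there. Together these estimates give $W\in\mathcal S_i^d$ and $W\approx R^d$.

The upper bounds in (12) follow from $W\in\mathcal S_i^d$. The lower bounds follow from (24) on $E$. On $D\setminus E\subset E'$ they follow from (18), (19) and (21), because $\zeta$ is positive and continuous.

Finally, $W\ge V(z)$ when $|z|\ge1$. When $z$ stays bounded and $|y|\to\infty$, both $W^0$ and $W^1$ tend to infinity. Hence $W$ is radially unbounded. ∎
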